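# Reinforcement Learning for Temporal Logic Specifications with Bounded Total Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that is learned online pays for its mistakes, and regret measures that payment. For linear temporal logic (LTL) specifications on an unknown Markov decision process, Majumdar, Salamati and Soudjani proved a regret bound of order $\sqrt K$ over $K$ episodes, with a coefficient exponential in the size of the product with the specification automaton. We show, with the same prior knowledge, that the regret need not grow with $K$ at all. With high probability, the regret of our algorithm summed over all episodes is

$$\tilde O\Big(\min\{|S|,\log (2|Q|)\}\,\frac{|S||A|}{\Delta}+|S|^2|A|\Big).$$

Here $S$, $A$ and $Q$ are the states, actions and automaton states, and $\Delta$ is the least loss from committing to a wrong action. The algorithm does not know $\Delta$. The bound has no dependence on the minimum transition probability, and it is $\tilde O(|S|^2|A|/\Delta)$ for every formula. The same algorithm has worst-case regret $\tilde O(|S|\sqrt{|A|K})$ for every formula. Lower bounds show that the leading terms are optimal up to logarithmic factors, and that bounded regret is impossible without a lower bound on the transition probabilities.

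## 1. Introduction

We study an agent that repeatedly controls an unknown finite Markov decision process (MDP) and wants its run to satisfy an LTL formula. In episode $k$ it executes a policy with satisfaction probability $v_k$, while the best policy achieves $v^*$. Its regret is $R(K)=\sum_{k\le K}(v^*-v_k)$.

Majumdar et al. (2025, Thms. 4.2 and 5.1) gave the first algorithm with sublinear regret, assuming a known lower bound $p_{\min}$ on the nonzero transition probabilities. For until formulas their leading term is $\tilde O(|S|\sqrt{|A|K\alpha_K})$, and they bound the episode length $\alpha_K$ by $\tilde O(|S|p_{\min}^{-|S|})$. For general formulas they first learn the graph of the MDP, and $|S|$ is replaced by $|S||Q|$, also in the exponent. The automaton size $|Q|$ can itself be doubly exponential in the formula.

That guarantee deteriorates with the number of episodes, with rare transitions, and with the formula. We remove all three dependencies at once.

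| | Until formulas | Arbitrary LTL formulas |
|---|---|---|
| Majumdar et al., leading term of $R(K)$ | $\lvert S\rvert^{3/2}p_{\min}^{-\lvert S\rvert/2}\sqrt{\lvert A\rvert K}$ | the same with $\lvert S\rvert\lvert Q\rvert$ for $\lvert S\rvert$ |
| This paper, $\sup_K R(K)$ | $\lvert S\rvert\lvert A\rvert/\Delta+\lvert S\rvert^2\lvert A\rvert$ | $\lvert S\rvert^2\lvert A\rvert/\Delta$ |
| This paper, $R(K)$ for any $\Delta$ | $\sqrt{\lvert S\rvert\lvert A\rvert K}+\lvert S\rvert^2\lvert A\rvert$ | $\lvert S\rvert\sqrt{\lvert A\rvert K}$ |

Logarithmic factors are omitted. Our algorithm has no graph-learning phase and never resets within an episode. With high probability it executes an exactly optimal policy in all but finitely many episodes.

The difficulty is that a single run may use a state-action pair $z$ exponentially often. We measure the samples of $z$ in units of $\mu(z)$, a bound on the expected number of uses in one run. Two observations make this unit effective, although the learner does not know it. First, while $z$ has few samples in this unit, optimism holds the value estimate so close to one around $z$ that each use causes an error of at most $1/\mu(z)$. Second, the largest number of uses seen in one episode can replace $\mu(z)$ in the confidence bounds. This makes the bounds valid for all automaton states and all times without paying for either.

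## 2. Related Work

Four lines of work bear on our result.

**Learning LTL Specifications With Guarantees:** LTL is not PAC-learnable without information about the MDP (Yang et al., 2022; Alur et al., 2022). PAC algorithms exist given $p_{\min}$ or a recurrence time (Ashok et al., 2019; Perez et al., 2024). Palasamudram et al. (2026) point out that sublinear regret allows infinitely many suboptimal policies. Their algorithm eventually outputs only optimal policies, but it keeps exploring, and the cost of that exploration is not bounded. Our guarantee concerns the policies actually executed. We use the standard devices of identifying end components from samples and collapsing them (Brázdil et al., 2014; Haddad and Monmege, 2018; Ashok et al., 2019).

**Horizon-Free Regret:** For finite-horizon MDPs with total reward at most one, Li et al. (2021) and Zhang et al. (2022) obtained guarantees independent of the horizon. Zhou et al. (2026) reached regret $\tilde O(\sqrt{|S||A|K}+|S|^8|A|^3)$, which applies to until formulas after truncation. These regret bounds grow with $K$. Comparing sample counts with the largest attainable number of visits is an idea from this literature. Monotone variance bonuses are due to Zhang et al. (2021), and our quadratic potential is close to an argument of Lee and Oh (2025).

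**Gap-Dependent Regret:** Constant regret at fixed confidence is known for bandits (Abbasi-Yadkori et al., 2011). For finite-horizon MDPs it follows from uniform-PAC bounds (Dann et al., 2017). We use the clipping method of Simchowitz and Jamieson (2019), starting from the first mistake as in Dann et al. (2021). Chen et al. (2025) give a variance-aware version. These MDP bounds are polynomial in the horizon, which here can be of order $p_{\min}^{-|S||Q|}$. We know of no earlier gap-dependent bound that is free of the horizon, even for reachability.

**Regret With Automata and Multiple Objectives:** Bourel et al. (2023) and Lin and Zhang (2024) share samples among the states of a reward machine, as we do. The bound of Lin and Zhang is polylogarithmic in $|Q|$, polynomial in the horizon, and of order $\sqrt K$. Factors $|S|$ and $\log(\text{number of objectives})$ also arise in reward-free and multi-reward exploration (Jin et al., 2020; X. Zhang et al., 2020; Chen and Zhang, 2026). Our lower bound adapts the perturbed uniform transitions of Jin et al.

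## 3. Preliminaries

**Notation:** Logarithms are natural, and $\mathbb D=\{1/2,1/4,\dots\}$. For a distribution $P$ on $S$, we write $Pf$ and $\operatorname{Var}_Pf$ for the mean and variance of $f$. In our bounds, $O$ hides absolute constants. The symbol $\tilde O$ also hides powers of the logarithms of $|S|$, $|A|$ and $1/\delta$, and of $K$ or $1/\Delta$ when these occur in the expression.

**MDPs:** An MDP $M=(S,A,T,s_{\rm init},L)$ has finite state and action sets and a labeling $L:S\to2^{AP}$. A *pair* is an element $z=(s,a)$ of $Z=S\times A$, and $T_z$ is its successor distribution. The learner knows everything except $T$. It also knows a number $p_{\min}>0$ that is at most every nonzero entry of $T$.

**Linear Temporal Logic:** A formula is given by a deterministic Rabin automaton (DRA) with states $Q$, transition function $\gamma$, and acceptance sets $(J_i,F_i)$. A run is accepting if, for some $i$, it visits $J_i$ finitely often and $F_i$ infinitely often.

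The product MDP has states $S^\times=S\times Q$ and initial state $x_{\rm init}=(s_{\rm init},\gamma(q_{\rm init},L(s_{\rm init})))$. Action $a$ moves $(s,q)$ to $(s',\gamma(q,L(s')))$ with $s'\sim T_{(s,a)}$. We call $((s,q),a)$ a *copy* of $(s,a)$. For $V:S^\times\to[0,1]$, put
$$V_q(s')=V(s',\gamma(q,L(s'))).$$

An *end component* (EC) is a strongly connected set of product state-action pairs whose successors remain among its states. It is *accepting* if, for some $i$, it avoids $S\times J_i$ and meets $S\times F_i$. Under any policy, the product pairs used infinitely often almost surely form an EC (Baier and Katoen, 2008, Ch. 10).

**Maximum Probability of Satisfaction:** Let $V^\pi(x)$ be the acceptance probability from $x$ under $\pi$, and let $V^*=\sup_\pi V^\pi$, so that $v^*=V^*(x_{\rm init})$. For $x=(s,q)$, the Bellman equation gives
$$g(x,a):=V^*(x)-T_{(s,a)}V_q^*\ge0 .$$
The action $a$ is *conserving* at $x$ if $g(x,a)=0$. A *positional* policy is a map $S^\times\to A$. Define
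$$\Delta=\min\{V^*(x)-V^\pi(x)\},$$
where $x$ ranges over states reachable from $x_{\rm init}$ by conserving actions, and $\pi$ over positional policies that are not conserving at $x$. If there are none, set $\Delta=1$.

The number $\Delta$ is at least the smallest positive value of $g$, so $\Delta>0$ in every MDP. It can be much larger than that value. Suppose two actions each loop with probability $1-p$, and otherwise end the task with success probabilities $3/4$ and $1/2$. The worse action has $g=p/4$, whereas $\Delta=1/4$.

**Regret Analysis:** In episode $k$ the learner chooses a policy $\pi_k$, observes one run from $x_{\rm init}$, and stops it at a finite time of its choice. As in Majumdar et al. (2025), the policy is scored on the infinite run:
$$R(K)=\sum_{k=1}^K\big(v^*-V^{\pi_k}(x_{\rm init})\big),\qquad R(\infty)=\sup_KR(K).$$

## 4. Bounded-Regret Learning for LTL

We treat all formulas directly. Until formulas are the case $|Q|=3$.

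> **Problem 1.** Given an MDP with unknown transition function, an LTL formula, $p_{\min}$, and $\delta\in(0,1)$, find an online algorithm whose total regret $R(\infty)$ is bounded with probability at least $1-\delta$.

### 4.1. Methodology

Set
$$\iota=\log\frac{14|S|^2|A|}{\delta},\qquad \Lambda=|S^\times|\,p_{\min}^{-|S^\times|},\qquad n^*=\lceil\Lambda(\iota+\log|Q|)\rceil .$$

> **Algorithm 1.** For $k=1,2,\dots$:
> 1. Partition $S^\times$ into classes using the observations so far.
> 2. Iterate the operator (3) to obtain $V_k$ and a positional policy $\pi_k$.
> 3. Execute $\pi_k$ until the stopping rule applies.

**Constructing classes from observations:** All copies of a pair share their samples. Let $n_k(z)$ be the number of uses of $z$ before episode $k$, and let $\hat T_z$ be the empirical distribution of its successors. A pair is *saturated* once it has been used $n^*$ times.

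Consider the partial product consisting of the copies of saturated pairs, with their observed successors. The *classes* are the state sets of its maximal ECs, together with a singleton for each remaining state. For $x$ in a class $C$, the product pair $(x,a)$ is *internal* if it belongs to that maximal EC. Otherwise it is an *exit* of $C$, whether or not it can leave $C$. A class is *winning* if its internal pairs contain an accepting EC.

**Computing the optimistic policy:** Let $m_k(z)$ be the largest number of uses of $z$ in one earlier episode, capped at $\Lambda$, with $m_1(z)=0$. For $n_k(z)\ge1$ and $\lambda\in\mathbb D$, define
$$d_k(z)=\min\Big\{\iota+\log|Q|,\ 3|S|\Big(\iota+\log\frac{n_k(z)}{m_k(z)}\Big)\Big\},\qquad \beta_k(z,\lambda)=\frac{5\,(d_k(z)+\log(1/\lambda))}{\lambda}. \tag{1}$$
Note that $d_k(z)\ge\iota$. For $f:S\to[0,1]$, let
$$\mathcal B_zf=\min\Big\{1,\ \min_{\lambda\in\mathbb D}\Big[\hat T_zf+\lambda\operatorname{Var}_{\hat T_z}f+\frac{\beta_k(z,\lambda)}{n_k(z)}\Big]\Big\}, \tag{2}$$
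and let $\mathcal B_zf=1$ if $n_k(z)=0$. The derivative of the bracket in $f(s')$ is $\hat T_z(s')\,(1+2\lambda(f(s')-\hat T_zf))\ge0$, so $\mathcal B_z$ is monotone.

For $x$ in a class $C$, put
$$\mathcal LV(x)=\begin{cases}1&\text{if $C$ is winning},\\ \max\{\mathcal B_{(s,a)}V_q:\ ((s,q),a)\text{ is an exit of }C\}&\text{otherwise},\end{cases} \tag{3}$$
with $\max\emptyset=0$. The iterates $V^{(0)}=1$, $V^{(l+1)}=\mathcal LV^{(l)}$ decrease and hence converge. Let $V_k$ be the first iterate with $l\ge1$ and
$$\|V^{(l)}-\mathcal LV^{(l)}\|_\infty\le\eta_k:=1/(k^2\Lambda).$$

The policy $\pi_k$ is defined class by class.

- In a winning class, fix an accepting EC and a state $y$ of it in the corresponding set $S\times F_i$. Follow internal actions along shortest paths to that EC. Within it, follow its own actions along shortest paths to $y$, and take any of its actions at $y$.
- In another class that has an exit, fix an exit maximizing (3) for $V_k$. Follow internal actions along shortest paths to its state, and take the exit there.
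- In the remaining classes, act arbitrarily.

**Executing the policy and collecting data:** During the episode, keep the counts and observed successors up to date. Stop when the current state lies in a bottom strongly connected component (BSCC) of the observed graph of $\pi_k$, all of whose pairs are saturated. This happens almost surely, because an unstopped run enters a true BSCC and traverses each of its edges infinitely often.

**Regret bound analysis:** Put $d=\min\{\iota+\log|Q|,\ 3|S|\iota\}$ and, for a sufficiently large absolute constant $c$,
$$\Psi(\varepsilon)=c\,\Big(\frac{d\,|S||A|}{\varepsilon}+\iota\,|S|^2|A|\Big)\log^3\frac{2|S||A|}{\varepsilon}.$$

**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 1 satisfies all of the following.*

1. *$R(\infty)\le\Psi(\Delta)$. In particular, only finitely many $\pi_k$ are suboptimal.*
2. *For every $\varepsilon\in(0,1]$, at most $\Psi(\varepsilon)/\varepsilon$ episodes have regret at least $\varepsilon$.*
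3. *For every $K$ and every $\varepsilon\in(0,1]$, $R(K)\le\varepsilon K+\Psi(\varepsilon)$. Consequently,*
$$R(K)=\tilde O\big(\sqrt{d\,|S||A|K}+|S|^2|A|\big)\quad\text{and}\quad R(K)=\tilde O\big(|S|\sqrt{|A|K}\big).$$

**Remark 4.2.** The function $\Psi$ grows linearly in $\log(1/\delta)$. Taking $\delta=1/K$ therefore gives expected regret logarithmic in $K$ on every fixed instance.

### 4.2. Proof Sketch for Thm. 4.1

We state the lemmas here and give full proofs in App. A.

Write $\mathbb E^k_x$ and $\mathbb P^k_x$ for an unstopped run $x_0=x,x_1,\dots$ of the fixed policy $\pi_k$, omitting $x$ when $x=x_{\rm init}$. Let $\tau$ be the time at which this run enters a BSCC, and let $N(z)$ count the uses of $z$ before $\tau$. Let $\mathsf{Trap}$ be the event that the BSCC entered uses a pair that was unsaturated at the start of episode $k$.

Let $h_s(s')$ be the maximum probability of reaching $s$ from $s'$ in $M$, with $h_s(s)=1$. For $z=(s,a)$, define
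$$\mu(z)=\min\Big\{\Lambda,\ \frac1{1-T_zh_s}\Big\}\ge1,\qquad\text{so that}\qquad 1-T_zh_s\le\frac1{\mu(z)}. \tag{4}$$

**Lemma 4.3.** *For all $k,x,z$ and $y\ge0$, writing $N=N(z)$ and $\mu=\mu(z)$,*
$$\mathbb E_x^k\tau\le\Lambda,\qquad \mathbb E_x^kN\le\mu,\qquad \mathbb E_x^kN^2\le2\mu\,\mathbb E_x^kN,\qquad \mathbb E_x^kN\le y+\mu\,\mathbb P_x^k(N>y).$$

Call $z$ *scarce* in episode $k$ if $n_k(z)=0$ or $n_k(z)<d_k(z)\mu(z)$. A scarce pair is unsaturated. For the other pairs, put
$$\rho_k(z)=\frac{|S|}{n_k(z)}\Big(\iota+\log\frac{n_k(z)}{\mu(z)}\Big).$$

**Lemma 4.4.** *With probability at least $1-\delta$, the following hold for all $k$, $z$ and $\lambda,\kappa\in\mathbb D$.*

*(a) When a pair becomes saturated, all its successors have been observed.*

*(b) If $z$ is not scarce, then every $f:S\to[0,1]$ satisfies*
$$|\hat T_zf-T_zf|\le2\sqrt{\rho_k(z)\operatorname{Var}_{T_z}f}+\rho_k(z),\qquad \operatorname{Var}_{\hat T_z}f\le2\operatorname{Var}_{T_z}f+2\rho_k(z).$$

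*(c) The inequality*
$$|\hat T_zf-T_zf|\le\lambda\operatorname{Var}_{\hat T_z}f+\frac{\beta_k(z,\lambda)-d_k(z)}{n_k(z)}$$
*holds for all $f\in\{h_s:s\in S\}$ if $n_k(z)\ge1$, and for all $f\in\{V_q^*:q\in Q\}$ if $z$ is not scarce.*

*(d) We have*
$$\sum_{j<k}\mathbb E^jN(z)\le2n_k(z)+4\iota\mu(z),\qquad \sum_j\mathbb P^j(\mathsf{Trap})\le2|Z|+4\iota,$$
$$\sum_{j:\ m_j(z)<\kappa\mu(z)}\mathbb P^j\big(N(z)>\kappa\mu(z)\big)\le2+4\iota+4\log(1/\kappa).$$

The remaining lemmas hold on this event. The first shows that $V_k$ is optimistic both for the specification and for reaching any scarce pair.

**Lemma 4.5.** *We have $V_k\ge V^*$. If $(s,a)$ is scarce, then $V_k(s',q)\ge h_s(s')$ for all $(s',q)\in S^\times$.*

Together with (4), this limits the error of a scarce pair to $1/\mu(z)$ per use, in every automaton state. Accordingly, for a fixed $\lambda\in\mathbb D$, define
$$r_k(z)=\begin{cases}1/\mu(z)&\text{if $z$ is scarce},\\ 2\beta_k(z,\lambda)/n_k(z)+10\rho_k(z)&\text{otherwise}.\end{cases}$$
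Let $Y_k=V^*-V^{\pi_k}$.

**Lemma 4.6.** *If $\lambda\le1/32$, then for all $k$ and $x$,*
$$Y_k(x)\le18\lambda+3\Big[\sum_zr_k(z)\,\mathbb E_x^kN(z)+\mathbb P_x^k(\mathsf{Trap})+k^{-2}\Big].$$
*Moreover, $Y_k(x_\tau)=0$ outside $\mathsf{Trap}$.*

Discarding errors that total at most $\varepsilon/2$ per run leaves a remainder that is summable over all episodes.

**Lemma 4.7.** *For every $\varepsilon\in(0,1]$, there are functions $D_k(x)\ge\mathbb P_x^k(\mathsf{Trap})$ such that $D_k(x_t)$ is a supermartingale under $\pi_k$, and*
$$Y_k\le\varepsilon/2+3D_k,\qquad \sum_{k=1}^\infty D_k(x_{\rm init})\le\Psi(\varepsilon)/6 .$$

Parts 2 and 3 of the theorem follow directly. For part 1, we apply Lem. 4.7 with $\varepsilon=\Delta$ at the first non-conserving action of the run. The loss there is at least $\Delta$, so it absorbs the term $\varepsilon/2$.

## 5. Lower Bounds for LTL

The first result shows that the factor $d$ is a real cost of the specification.

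**Theorem 5.1.** *Let $n\ge m\ge32$ be integers, $2\le|A|\le n$, and $\varepsilon\in(0,1/2]$. There are an LTL formula with $\log|Q|=O(m+\log n)$ and a finite family of MDPs, differing only in $T$, with*
$$|S|\le10n,\qquad p_{\min}=1/(8n),\qquad \Delta\ge\varepsilon/8,$$
*such that the following holds. For every learner and every $K\le mn|A|/(16\varepsilon^2)$, some member of the family gives $R(K)\ge\varepsilon K/32$ with probability at least $1/3$.*

Taking $K$ as large as allowed gives $R(\infty)=\Omega(m|S||A|/\Delta)$. For a given $K\ge mn|A|/4$, taking $\varepsilon=\sqrt{mn|A|/(16K)}$ gives $R(K)=\Omega(\sqrt{m|S||A|K})$.

On these instances $d=\tilde O(m)$, so both leading terms of Thm. 4.1 are optimal up to logarithmic factors. With $m=n$, the formula-independent bounds $\tilde O(|S|^2|A|/\Delta)$ and $\tilde O(|S|\sqrt{|A|K})$ are matched in full.

The value of $p_{\min}$ does not enter our bounds, but knowledge of it cannot be dropped.

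**Theorem 5.2.** *There are an until formula and a four-state MDP $M_0$ with the following property. Suppose a learner is not given $p_{\min}$ and has $R(K)=o(K)$ with probability at least $1-\delta$ on every MDP. Then on $M_0$ it has $R(\infty)=\infty$ with probability at least $1-\delta$.*

## 6. Discussion and Conclusions

An LTL specification can be learned online at a finite total cost that is bounded independently of the formula and of $p_{\min}$.

Our guarantees count episodes, as does the regret of Majumdar et al. (2025). We do not claim to improve the number of steps or the planning time. Our runs continue to a BSCC even if the formula is already decided. On the event of Lem. 4.4, at most $|S||A|$ of them continue further to saturate a pair, and these can be much longer than the deadlines of Majumdar et al. Thm. 5.1 concerns one run per episode and does not cover learners that reset within an episode. We leave open whether the additive term $|S|^2|A|$ is needed for small automata.

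## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Alur, R., Bansal, S., Bastani, O., Jothimurugan, K. A framework for transforming specifications in reinforcement learning. *Principles of Systems Design*, 2022.
- Ashok, P., Křetínský, J., Weininger, M. PAC statistical model checking for Markov decision processes and stochastic games. CAV, 2019.
- Baier, C., Katoen, J.-P. *Principles of Model Checking*. MIT Press, 2008.
- Bourel, H., Jonsson, A., Maillard, O.-A., Talebi, M. S. Exploration in reward machines with low regret. AISTATS, 2023.
- Brázdil, T., et al. Verification of Markov decision processes using learning algorithms. ATVA, 2014.
- Chen, S., Zhou, R., Zhang, Z., Fazel, M., Du, S. S. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.
- Chen, Z., Zhang, Z. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
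- Dann, C., Lattimore, T., Brunskill, E. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. NeurIPS, 2017.
- Dann, C., Marinov, T., Mohri, M., Zimmert, J. Beyond value-function gaps. arXiv:2107.01264, 2021.
- Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Haddad, S., Monmege, B. Interval iteration algorithm for MDPs and IMDPs. *Theoretical Computer Science*, 2018.
- Jin, C., Krishnamurthy, A., Simchowitz, M., Yu, T. Reward-free exploration for reinforcement learning. ICML, 2020.
- Lee, H., Oh, M. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- Li, Y., Wang, R., Yang, L. F. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
- Lin, X., Zhang, X. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381, 2024.
- Majumdar, R., Salamati, M., Soudjani, S. Regret-free reinforcement learning for temporal logic specifications. ICML, 2025.
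- Palasamudram, A., Svoboda, J., Bansal, S., Chatterjee, K. Reinforcement learning for reachability: Guaranteeing asymptotic optimality. arXiv:2605.24740, 2026.
- Perez, M., Somenzi, F., Trivedi, A. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. AAAI, 2024.
- Simchowitz, M., Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
- Yang, C., Littman, M., Carbin, M. On the (in)tractability of reinforcement learning for LTL objectives. IJCAI, 2022.
- Zhang, X., Ma, Y., Singla, A. Task-agnostic exploration in reinforcement learning. NeurIPS, 2020.
- Zhang, Z., Ji, X., Du, S. S. Is reinforcement learning more difficult than bandits? COLT, 2021.
- Zhang, Z., Ji, X., Du, S. S. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. COLT, 2022.
- Zhou, R., Zhang, Z., Fazel, M., Du, S. S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

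## Appendix A. Proofs

In A.1–A.5, when $k$ and $z$ are fixed, we abbreviate $n=n_k(z)$, $m=m_k(z)$, $\mu=\mu(z)$, $\rho=\rho_k(z)$ and $\beta=\beta_k(z,\lambda)$. We also write $T,\hat T,\operatorname{Var},\widehat{\operatorname{Var}}$ for the true and empirical means and variances at $z$.

### A.1. Proof of Lem. 4.3

From every state, a BSCC is reached within $|S^\times|$ steps with probability at least $p_{\min}^{|S^\times|}$. Hence $\mathbb EN\le\mathbb E\tau\le\Lambda$. After each use of $z=(s,a)$, another use has conditional probability at most $Th_s$. Hence $\mathbb EN\le1/(1-Th_s)$, and so $\mathbb EN\le\mu$ from every starting state.

By the strong Markov property, the number of uses counted from any given use onward has conditional mean at most $\mu$. These numbers sum to $N(N+1)/2$, which proves the second-moment bound. Counting from use number $\lfloor y\rfloor+1$, which exists exactly when $N>y$, proves the last bound. ∎

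### A.2. Proof of Lem. 4.4

We use two standard inequalities.

- *Ville's inequality:* a nonnegative supermartingale starting at $1$ ever reaches $e^t$ with probability at most $e^{-t}$.
- *The maximal Bernstein inequality* (Freedman, 1975): the running means $\hat p_i$ of independent Bernoulli($p$) variables satisfy $\max_{i\le I}i|\hat p_i-p|\le\sqrt{2Ipt}+t$ with probability at least $1-2e^{-t}$.

We generate the observed successors of each pair from an i.i.d. sequence with law $T_z$. For the analysis, each stopped run is extended to an infinite run using independent randomness.

**Part (a).** A given successor is absent from the first $n^*$ samples with probability at most $e^{-p_{\min}n^*}\le e^{-\iota}$. The total failure probability is at most $|S||Z|e^{-\iota}$.

**Part (b).** For every transition and every $j\ge0$, apply Bernstein's inequality with $I=2^{j+1}\mu$ and $t=\iota+j\log2$. The total failure probability is at most $4|S||Z|e^{-\iota}$.

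For $n\ge\mu$, choose $j$ with $2^j\mu\le n<2^{j+1}\mu$, and put $\ell=\iota+\log(n/\mu)$. Every entry $p$ of $T$ and its estimate $\hat p$ then satisfy
$$|\hat p-p|\le2\sqrt{p\ell/n}+\ell/n .$$
Multiply by $|f(s')-Tf|$, sum over $s'$, and apply Cauchy–Schwarz. This gives the first claim, since $\rho=|S|\ell/n$.

The same display gives $\hat p\le2p+2\ell/n$ and $p\le2\hat p+6\ell/n$. A variance is the minimum mean squared distance to a constant, so
$$\widehat{\operatorname{Var}}f\le2\operatorname{Var}f+2\rho,\qquad \operatorname{Var}f\le2\widehat{\operatorname{Var}}f+6\rho .$$
This proves (b). It also shows that, for all $f:S\to[0,1]$ and $\lambda\in\mathbb D$,
$$|\hat Tf-Tf|\le\frac\lambda2\operatorname{Var}f+\Big(1+\frac2\lambda\Big)\rho\le\lambda\widehat{\operatorname{Var}}f+\frac{4|S|\ell}{\lambda n}. \tag{5}$$

**Replacing $\mu$ by $m$.** We claim that, with total failure probability at most $2|Z|e^{-\iota}$,
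$$\ell\le3\big(\iota+\log(n/m)\big)\qquad\text{whenever }n\ge\mu. \tag{6}$$
If $\mu=\Lambda$, this follows from $m\le\mu$.

Otherwise, each use of $z$ is followed by another in the same episode with conditional probability at most $Th_s=1-1/\mu$. Number the observed uses of $z$ across all episodes, and mark use $1+j\lceil\mu\rceil$ for each $j\ge0$. The probability that this use occurs and is followed in its episode by at least $\mu(\iota+2\log(j+1))$ further uses is at most $e^{-\iota}/(j+1)^2$. These probabilities sum to at most $2e^{-\iota}$.

Suppose none of these events occurs, and put $u=n/\mu\ge1$. Any $\lceil\mu\rceil$ consecutive uses include a marked one, and all marked uses so far have $j\le u$. Therefore
$$m\le\mu\big(2+\iota+2\log(1+u)\big)\le\mu(4+\iota)\sqrt u\le\mu e^{\iota}\sqrt u .$$
Thus $n/m\ge e^{-\iota}\sqrt u$, that is, $\log u\le2\iota+2\log(n/m)$. This gives (6).

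**Part (c).** Fix $f:S\to[0,1]$, $\lambda\in\mathbb D$ and a sign. Let $\xi_i=\pm(f(s'_i)-Tf)$ for the successive samples $s_i'$, and let $\bar\xi$ be the mean of the first $n$ of them. Apply Ville's inequality to the martingale $\prod_i(1+\lambda\xi_i/2)$, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. With probability at least $1-e^{-t}$, for all $n$,
$$\bar\xi\le\frac\lambda2\big(\widehat{\operatorname{Var}}f+\bar\xi^2\big)+\frac{2t}{\lambda n}.$$
If $\bar\xi\ge0$, then $\lambda\bar\xi^2/2\le\bar\xi/2$. Taking both signs, we obtain with probability at least $1-2e^{-t}$ that
$$|\hat Tf-Tf|\le\lambda\widehat{\operatorname{Var}}f+\frac{4t}{\lambda n}\qquad\text{for all }n\ge1. \tag{7}$$

Apply (7) to each $h_s$ with $t=\iota+\log(1/\lambda)$, and to each $V_q^*$ with $t=\iota+\log|Q|+\log(1/\lambda)$. Since $\sum_{\lambda\in\mathbb D}\lambda=1$, the total failure probability is at most $2(|S|+1)|Z|e^{-\iota}$.

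By (1), $4(d_k(z)+\log(1/\lambda))/\lambda\le\beta-d_k(z)$. This proves (c) for $h_s$, and for $V_q^*$ when the first term attains the minimum in (1). When the second term attains it and $z$ is not scarce, (6) gives $|S|\ell\le d_k(z)$, and (5) proves (c).

**Part (d).** Let $X_j\ge0$ be adapted, with conditional means $w_j$ and conditional second moments at most $2yw_j$ for a constant $y>0$. The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ shows that $\exp\sum_j\big(w_j/(4y)-X_j/(2y)\big)$ is a supermartingale. With probability at least $1-e^{-t}$, all partial sums therefore satisfy
$$\sum_jw_j\le2\sum_jX_j+4yt .$$

On event (a), an episode stops only inside a true BSCC, and only after all its pairs are saturated. We apply the last inequality to three sequences.

- Let $X_j$ be $N(z)$ in episode $j$, with $y=\mu$ (Lem. 4.3) and $t=\iota$. All uses before $\tau$ are observed, so $\sum_{j<k}X_j\le n_k(z)$.
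- Let $X_j$ indicate $\mathsf{Trap}$, with $y=1$ and $t=\iota$. Each occurrence saturates a new pair, so $\sum_jX_j\le|Z|$.
- Let $X_j$ indicate that $m_j(z)<\kappa\mu<N(z)$, with $y=1$ and $t=\iota+\log(1/\kappa)$. An occurrence forces $m_{j+1}(z)\ge\kappa\mu$, so $\sum_jX_j\le1$.

The total failure probability here is at most $(2|Z|+1)e^{-\iota}$. Over all parts it is at most $(7|S||Z|+6|Z|+1)e^{-\iota}\le\delta$. ∎

### A.3. Proof of Lem. 4.5

By Lem. 4.4(a), internal pairs keep the run in its class. Whenever Lem. 4.4(c) applies to $f$ at $z$, definition (2) gives
$$\mathcal B_zf\ge\min\{1,\ T_zf+d_k(z)/n_k(z)\}\ge T_zf. \tag{8}$$
The inequality $\mathcal B_zf\ge T_zf$ also holds when $n_k(z)=0$.

Let $z=(s,a)$ be scarce. Then $\mathcal B_zh_s=1$, either by definition or by (4) and (8). Put $H(s',q)=h_s(s')$, which is the maximum probability of reaching $\{s\}\times Q$ in the product. We show that $\mathcal LH\ge H$ on each class $C$.

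- If $C$ is winning, then $\mathcal LH=1$ on $C$.
- If $C$ contains a state $(s,q)$, then $((s,q),a)$ is an exit because $z$ is unsaturated. Again $\mathcal LH=1$ on $C$.
- Otherwise, a run from $C$ must take an exit before it reaches $\{s\}\times Q$. So on $C$, $H$ is at most the largest value of $T_{z'}h_s$ over pairs $z'$ with a copy that is an exit of $C$. By (8), this is at most $\mathcal LH$.

Monotonicity gives $V^{(l)}\ge H$ for every $l$.

We now prove $V^{(l)}\ge V^*$ by induction. The induction step is clear on winning classes. In any other class, a run that uses only internal pairs is almost surely rejected, because they contain no accepting EC. So $V^*$ on the class is at most the maximum of $T_{(s,a)}V_q^*$ over its exits $((s,q),a)$.

For such an exit, put $z=(s,a)$. If $z$ is scarce, then $\mathcal B_zV_q^{(l)}\ge\mathcal B_zh_s=1$. If not, then $\mathcal B_zV_q^{(l)}\ge\mathcal B_zV_q^*\ge T_zV_q^*$ by (8). Hence $V^{(l+1)}\ge V^*$. ∎

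### A.4. Proof of Lem. 4.6

Write $V=V_k$ and $U=V-V^*$, so that $0\le U\le1$. Fix $x=(s,q)$, let $z=(s,\pi_k(x))$, and put
$$e(x)=V(x)-TV_q,\qquad \sigma^2(x)=\operatorname{Var}V_q^*,\qquad g(x)=g(x,\pi_k(x)).$$

**One-step error.** We claim that
$$e(x)\le6\lambda\sigma^2(x)+\tfrac14\operatorname{Var}U_q+r_k(z)+\eta_k. \tag{9}$$
If $(x,\pi_k(x))$ is internal, then $e(x)=0$, because $V$ is constant on classes. If $z$ is scarce, Lem. 4.5 and (4) give $e(x)\le1-Th_s\le1/\mu$.

In the remaining case, $(x,\pi_k(x))$ is the maximizing exit of its class. Hence
$$e(x)\le(\hat T-T)V_q^*+(\hat T-T)U_q+\lambda\widehat{\operatorname{Var}}V_q+\beta/n+\eta_k .$$
Parts (b) and (c) of Lem. 4.4 give
$$\begin{aligned}
(\hat T-T)V_q^*&\le2\lambda\sigma^2(x)+2\lambda\rho+\beta/n,\\
(\hat T-T)U_q&\le\tfrac18\operatorname{Var}U_q+9\rho,\\
\lambda\widehat{\operatorname{Var}}V_q&\le4\lambda\sigma^2(x)+4\lambda\operatorname{Var}U_q+2\lambda\rho .
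\end{aligned}$$
Adding these and using $\lambda\le1/32$ proves (9).

**Absorbing the variance of $U$.** Let $\Phi=U+U^2$, so that $0\le\Phi\le2$. We have $T\Phi_q=TU_q+(TU_q)^2+\operatorname{Var}U_q$. Convexity of $u\mapsto u+u^2$ then gives
$$\Phi(x)-T\Phi_q\le(1+2U(x))\,(U(x)-TU_q)-\operatorname{Var}U_q .$$
Here $U(x)-TU_q=e(x)-g(x)$ and $1\le1+2U(x)\le3$. Both $g(x)$ and the right side of (9) are nonnegative, so
$$g(x)+\Phi(x)-T\Phi_q\le18\lambda\sigma^2(x)+3r_k(z)+3\eta_k. \tag{10}$$

**Total variance of $V^*$.** Since $TV_q^*\le V^*(x)$, we have
$$T(1-V_q^*)^2-(1-V^*(x))^2\ge\sigma^2(x).$$
Telescoping yields $\mathbb E_x^k\sum_{t<\tau}\sigma^2(x_t)\le1$.

**Values at time $\tau$.** A BSCC whose pairs were all saturated at the start of the episode is an EC of the partial product. It therefore consists of internal pairs of one class. If that class is winning, then $V^{\pi_k}=V^*=V=1$ on it, by the construction of $\pi_k$. Otherwise the class has no exit, because $\pi_k$ would reach and take one. In that case $V=V^*=V^{\pi_k}=0$ on it. Thus $\Phi(x_\tau)=Y_k(x_\tau)=0$ outside $\mathsf{Trap}$.

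**Summation.** Sum (10) over $t<\tau$ and take expectations, using $\mathbb E_x^k\tau\le\Lambda$:
$$\mathbb E_x^k\sum_{t<\tau}g(x_t)\le18\lambda+3\sum_zr_k(z)\,\mathbb E_x^kN(z)+3k^{-2}+2\,\mathbb P_x^k(\mathsf{Trap}).$$
Finally, we have the identity
$$Y_k(x)=g(x)+\mathbb E^k_xY_k(x_1). \tag{11}$$
It gives $Y_k(x)\le\mathbb E_x^k\sum_{t<\tau}g(x_t)+\mathbb P_x^k(\mathsf{Trap})$, which completes the proof. ∎

### A.5. Proof of Lem. 4.7

Choose $\lambda\in\mathbb D$ with $\varepsilon/144<\lambda\le\varepsilon/72$, and put
$$\omega=\frac{10(1+\log(1/\lambda))}{\lambda},\qquad b=\frac{\omega d}{\iota}+20|S| .$$
Let $\kappa$ be the largest element of $\mathbb D$ with $\kappa b\le\varepsilon/(12|Z|)$. Since $d/\iota\le3|S|$, we have $\log(1/\kappa)=O(\log(2|S||A|/\varepsilon))$.

Call episode $k$ *early for $z$* if $m_k(z)<\kappa\mu$, and *late* otherwise. Put $\nu_k=n_k(z)/(\iota\mu)$.

**Two bounds on $r_k$.** We claim that
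$$\mu r_k(z)\le b\quad\text{always},\qquad \mu r_k(z)\le\frac{2b\,(1+\log(\nu_k/\kappa))}{\nu_k}\quad\text{if $k$ is late and }\nu_k\ge1. \tag{12}$$
Let $u=n/\mu=\iota\nu_k$. If $z$ is not scarce, then $2\beta\le\omega d_k(z)$ gives
$$\mu r_k(z)\le\frac{\omega d_k(z)+10|S|(\iota+\log u)}{u}. \tag{13}$$
In this case $u\ge d_k(z)\ge\iota$, so the right side is at most $\omega+20|S|\le b$. If $z$ is scarce, then $\mu r_k(z)=1\le b$. This proves the first bound.

For the second bound, (13) also holds for scarce $z$, since then $1\le u<d_k(z)$. Lateness gives $n/m\le\iota\nu_k/\kappa$. Hence
$$d_k(z)\le2d\,(1+\log(\nu_k/\kappa)),\qquad \iota+\log u\le2\iota\,(1+\log(\nu_k/\kappa)).$$
Substituting these into (13) proves (12).

**Definition of $D_k$.** Put
$$c_k(x,z)=\begin{cases}b\,\mathbb P_x^k(N(z)>\kappa\mu)&\text{if $k$ is early for $z$},\\ r_k(z)\,\mathbb E_x^kN(z)&\text{if $k$ is late for $z$ and }\mu r_k(z)>\kappa b,\\ 0&\text{otherwise},\end{cases}$$
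$$D_k(x)=\sum_zc_k(x,z)+\mathbb P_x^k(\mathsf{Trap})+k^{-2}.$$
By (12) and Lem. 4.3 with $y=\kappa\mu$, in each of the three cases
$$r_k(z)\,\mathbb E_x^kN(z)\le\kappa b+c_k(x,z).$$
Lem. 4.6 now gives $Y_k\le18\lambda+3|Z|\kappa b+3D_k\le\varepsilon/2+3D_k$.

Deleting a prefix of a run does not increase $N(z)$ and does not change $\mathsf{Trap}$. By the Markov property, $D_k(x_t)$ is therefore a supermartingale.

**Summing over episodes.** Fix $z$. By Lem. 4.4(d), the early episodes contribute at most $b\,(2+4\iota+4\log(1/\kappa))$ to $\sum_kc_k(x_{\rm init},z)$.

For the late episodes, put $W_k=\sum_{j\le k}\mathbb E^jN(z)/(\iota\mu)$. Lems. 4.3 and 4.4(d) give
$$W_k\le2\nu_k+5 .$$
Episodes with $\nu_k<1$ have $W_k\le7$, so together they contribute at most $7\iota b$.

Now consider a late episode with $\nu_k\ge1$ and $\mu r_k(z)>\kappa b$. From (12) and $1+\log y\le2\sqrt y$, we get $\kappa<4/\sqrt{\nu_k\kappa}$, that is, $\nu_k<16\kappa^{-3}$. Also $1+W_k\le8\nu_k$. Summing over these episodes, their contribution is at most
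$$16\iota b\,\big(1+\log(16\kappa^{-4})\big)\sum_k\frac{W_k-W_{k-1}}{1+W_k}\ \le\ 16\iota b\,\big(1+\log(16\kappa^{-4})\big)\log(128\kappa^{-3}).$$

Sum over $z$, and add $\sum_k\mathbb P^k(\mathsf{Trap})\le2|Z|+4\iota$ and $\sum_kk^{-2}\le2$. We obtain
$$\sum_kD_k(x_{\rm init})=O\big(|Z|\,\iota b\log^2(1/\kappa)\big).$$
Since $\iota b=O(d\log(2/\varepsilon)/\varepsilon+\iota|S|)$, this is at most $\Psi(\varepsilon)/6$ for a suitable absolute constant $c$. ∎

### A.6. Proof of Thm. 4.1

We work on the event of Lem. 4.4, which does not depend on $\varepsilon$ or $K$.

**Part 1.** Take $\varepsilon=\Delta$ in Lem. 4.7, and consider a run of $\pi_k$ from $x_{\rm init}$. Let $\zeta$ be the minimum of $\tau$ and the first time at which a non-conserving action is chosen. By (11) and optional stopping, $Y_k(x_{\rm init})=\mathbb E^kY_k(x_\zeta)$.

If $\zeta=\tau$, Lem. 4.6 gives $Y_k(x_\zeta)\le\mathbb P^k_{x_\zeta}(\mathsf{Trap})\le D_k(x_\zeta)$.

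If $\zeta<\tau$, then $x_\zeta$ was reached by conserving actions and $\pi_k$ is not conserving there, so $Y_k(x_\zeta)\ge\Delta$. Combined with $Y_k\le\Delta/2+3D_k$, this gives $Y_k(x_\zeta)\le6D_k(x_\zeta)$.

The supermartingale property now yields $Y_k(x_{\rm init})\le6D_k(x_{\rm init})$. Summing over $k$ proves $R(\infty)\le\Psi(\Delta)$. There are finitely many positional policies, so only finitely many terms of this sum are positive.

**Part 2.** An episode with regret at least $\varepsilon$ has $D_k(x_{\rm init})\ge\varepsilon/6$. By Lem. 4.7, there are at most $\Psi(\varepsilon)/\varepsilon$ such episodes.

**Part 3.** Summing $Y_k(x_{\rm init})\le\varepsilon/2+3D_k(x_{\rm init})$ over $k\le K$ gives the first claim. If $K\ge d|S||A|$, choose $\varepsilon=\sqrt{d|S||A|/K}$. Otherwise use $R(K)\le K\le\sqrt{d|S||A|K}$. The last bound follows from $d\le3|S|\iota$, $R(K)\le K$, and $\min\{K,|S|^2|A|\}\le|S|\sqrt{|A|K}$. ∎

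### A.7. Proof of Thm. 5.1

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Greedy selection therefore gives a code $\mathcal C$ with $|\mathcal C|\ge e^{m/8}$ and pairwise distances at least $m/4$. The family is indexed by $\theta=(\theta^{i,a})_{i\le n,\,a\in A}$, with each $\theta^{i,a}\in\mathcal C$.

**The MDPs.** A run has four stages.

1. It moves to a uniformly random state $c_i$, $i\le n$, and then to a uniformly random state $c'_a$, $a\in A$. Call $(i,a)$ the *context*.
2. The agent writes a word $w\in\{\pm1\}^m$ by moving deterministically through states $p_{1,w_1},\dots,p_{m,w_m}$.
3. It enters a deterministic chain of $n$ states and leaves it for a state $u_{i'}$ of its choice, $i'\le n$.
4. Action $a'$ at $u_{i'}$ leads to an absorbing state $e_{a'}$ with probability $1/2$. For each $j\le m$ and $b=\pm1$, it leads to an absorbing state $o_{j,b}$ with probability $(1+\varepsilon b\,\theta^{i',a'}_j)/(4m)$.

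There are $1+3n+2|A|+4m\le10n$ states, and every nonzero probability is at least $1/(8n)$.

**The formula.** Label each state by its own proposition. Require that exactly one proposition holds at every time, and that
$$\bigvee_i(\bigcirc c_i\wedge\Diamond u_i)\ \wedge\ \bigvee_{w\in\mathcal C}\bigwedge_j\bigcirc^{j+2}p_{j,w_j}\ \wedge\ \Big[\bigvee_a(\bigcirc^2c'_a\wedge\Diamond e_a)\vee\bigvee_{j,b}(\bigcirc^{j+2}p_{j,b}\wedge\Diamond o_{j,b})\Big].$$
A DRA needs only to store the context, the word, a position counter up to $m+3$, and two flags, and to have a rejecting sink. So $\log|Q|=O(m+\log n)$.

**Values.** The formula fails unless $w\in\mathcal C$ and $i'=i$. If $a'\ne a$, it holds with probability at most $1/2$. If $w\in\mathcal C$ and $(i',a')=(i,a)$, it holds with probability
$$\frac34+\frac\varepsilon4-\frac{\varepsilon}{2m}\operatorname{dist}(w,\theta^{i,a}).$$
Every deviation from $(w,i',a')=(\theta^{i,a},i,a)$ thus loses at least $\varepsilon/8$. Hence $\Delta\ge\varepsilon/8$.

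**Information.** Draw the $\theta^{i,a}$ independently and uniformly from $\mathcal C$. Each episode contains at most one transition whose law depends on $\theta$. Its Kullback–Leibler divergence from the law with $\varepsilon=0$ is at most the $\chi^2$-divergence, which equals $\varepsilon^2/2$.

Let $\mathcal H_k$ be the history before episode $k\le K$, including the learner's randomness. Independence and the chain rule give
$$\sum_{i,a}I(\theta^{i,a};\mathcal H_k)\le I(\theta;\mathcal H_k)\le K\varepsilon^2/2\le mn|A|/32 .$$
Given the context, the word written in episode $k$ depends on $\theta$ only through $\mathcal H_k$. Fano's inequality, averaged over contexts, gives
$$\mathbb P(w\ne\theta^{i,a})\ge1-\frac{m/32+\log2}{m/8}\ge\frac12 .$$

Let $f_k$ be the conditional probability of a wrong word given $\theta$ and $\mathcal H_k$, and let $\bar f$ be the average of $f_1,\dots,f_K$. Then $R(K)\ge\varepsilon K\bar f/8$. Since $\bar f\in[0,1]$ and $\mathbb E\bar f\ge1/2$, we have $\mathbb P(\bar f\ge1/4)\ge1/3$. This probability is an average over $\theta$, so the same bound holds for some fixed $\theta$. ∎

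### A.8. Proof of Thm. 5.2

The formula is $\neg\mathsf{Avoid}\ \mathsf U\ \mathsf{Goal}$. In the MDP $M_p$, one initial action leads to an absorbing goal state or an absorbing bad state, each with probability $1/2$. The other initial action leads to a state $u$. Every action at $u$ reaches the goal with probability $p$ and otherwise stays at $u$.

Let $f_k$ be the probability that $\pi_k$ moves to $u$. The regret of episode $k$ is $f_k/2$ in $M_0$, and $(1-f_k)/2$ in $M_p$ for $p>0$.

Suppose that in $M_0$ the event $\sum_kf_k<\infty$ has probability greater than $\delta$. On this event, the conditional Borel–Cantelli lemma shows that almost surely only finitely many episodes visit $u$. Each episode is finite. So for some integer $j$, the event
$$E=\Big\{\sum_kf_k<\infty\text{ and at most $j$ steps are ever taken from }u\Big\}$$
has $\mathbb P_{M_0}(E)>\delta$.

Couple $M_p$ with $M_0$ by tossing an independent coin of bias $p$ at each step from $u$. If the first $j$ coins all keep the run at $u$ and $E$ occurs in $M_0$, the two histories coincide. Hence
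$$\mathbb P_{M_p}(E)\ge(1-p)^j\,\mathbb P_{M_0}(E)>\delta$$
for sufficiently small $p>0$. On $E$, the regret in $M_p$ satisfies $R(K)/K\to1/2$. This contradicts the assumption on the learner. ∎
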